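# A Short Proof of Convergence for the Super-parametric Density Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsai proposed two nested iterations for maximizing the likelihood of a mixture of window functions. We give a short proof of his convergence and uniqueness results. Each inner step lowers the total error by at least the change in one diagonal entry of a matrix. These changes are therefore summable, and the iterates converge without any preliminary bound, auxiliary objective function or compactness argument. One application of the inequality of arithmetic and geometric means then gives optimality, uniqueness and termination of the outer iteration. As a supplement, we show that the outer iterates converge to a global maximizer, which Tsai left open.

## Introduction

Suppose that a density is to be estimated from observations $x_1,\dots,x_m$ by a mixture of given functions. Maximum likelihood turns the choice of weights into a nonlinear optimization problem. Tsai [1] reduced it to a sequence of problems on a sphere, and reduced each of those to the repeated solution of one quadratic equation. His main result is that both iterations terminate and that the inner one finds the unique nonnegative maximizer on the sphere. In [1] this result is spread over eight lemmas and two uniqueness theorems, which we collect below as the Main Theorem. The companion paper [2] uses it without a new proof.

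The difficult part is the inner iteration, which scales a symmetric matrix to have unit row sums. The existence of such scalings is classical [3], [4]. Closely related coordinate iterations are used for risk parity [5], [6]. Their convergence is obtained from a convex objective with logarithmic terms, through a general theorem on coordinate descent [5] or through curvature bounds on the region visited [7]. Greedy Sinkhorn scaling is analyzed with a potential and a Pinsker-type inequality [8]. The proof below uses none of these tools, and it obtains the existence of the scaling along the way. No result of the cited papers is assumed.

## Window functions

Let $\varphi_1,\dots,\varphi_n$ be nonnegative functions, and let $a_{ij}=\varphi_i(x_j)$. As in [1], we assume that every $j$ has some $i$ with $a_{ij}>0$. Fix $r>0$. Let
$$S=\{v\in\mathbb R^n: v\cdot v=r\},$$
and let $S_+$ be the set of nonnegative vectors in $S$. Let
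$$\bar l(u,v)=\prod_{j=1}^m\sum_{i=1}^n u_iv_ia_{ij},\qquad l(v)=\bar l(v,v).\tag{1}$$
Thus $l(v)$ is the likelihood of $\sum_i v_i^2\varphi_i$. Its maximum $l^*$ on $S$ is positive.

## The probability amplitude approach

Let $u,v\in S_+$ with $P=u\cdot v>0$. Let
$$\theta=\sqrt{r/P},\qquad v_i'=\theta\sqrt{u_iv_i}.\tag{2}$$
Then $v'\in S_+$, and
$$l(v')=\theta^{2m}\,\bar l(u,v),\qquad \|u-v\|^2=2(r-P).\tag{3}$$
In particular $\theta\ge1$, with equality exactly when $u=v$. For completeness we first record Tsai's preliminary theorem, with his argument.

**Theorem 1.** The maximum of $\bar l$ on $S\times S$ is $l^*$, and every maximizer satisfies $|u_i|=|v_i|$ for all $i$.

**Proof.** Taking absolute values of coordinates cannot lower $\bar l$, so consider a maximizer with $u,v\in S_+$. Since $\bar l(u,v)\ge l^*>0$, we have $P>0$. Then $l^*\ge l(v')=\theta^{2m}\bar l(u,v)\ge\theta^{2m}l^*$. Hence $\theta=1$, $u=v$ and $\bar l(u,v)=l^*$. ∎

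## The iteration procedures

The outer procedure of [1] has a tolerance $\varepsilon>0$.

**Step (i).** *Put $t=1$ and $v_i^1=\sqrt{r/n}$ for all $i$.*

**Step (ii).** *Find $u^t\in S_+$ maximizing $\bar l(\cdot,v^t)$ on $S$.*

**Step (iii).** *Stop if $P_t=u^t\cdot v^t\ge r-\varepsilon$. Otherwise apply (2) to $u^t,v^t$ to get $\theta_t$ and $v^{t+1}$, increase $t$, and return to Step (ii).*

Step (ii) is an instance of the following problem, with $b_j=(v_i^ta_{ij})_{i=1}^n$. Given nonzero nonnegative vectors $b_1,\dots,b_m\in\mathbb R^n$, maximize
$$\hat l(u)=\prod_{j=1}^m u\cdot b_j$$
on $S$. The associated Lagrange equation is
$$u=\frac rm\sum_{j=1}^m\frac{b_j}{u\cdot b_j}.\tag{4}$$
We shall only need its sufficiency, which is proved directly in Lemma 2.

For $\alpha\in\mathbb R^m$, let
$$u(\alpha)=\frac rm\sum_j\alpha_jb_j,\qquad D_{ij}=\frac rm\,b_i\cdot b_j,\qquad E_i(\alpha)=\sum_jD_{ij}\alpha_i\alpha_j-1.$$
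The matrix $D$ is symmetric and nonnegative, with positive diagonal. Consider the system
$$E_i(\alpha)=0,\qquad i=1,\dots,m.\tag{5}$$
Since $E_i(\alpha)=\alpha_i\,(u(\alpha)\cdot b_i)-1$, a positive solution of (5) satisfies
$$\alpha_i=\frac1{u(\alpha)\cdot b_i},\tag{6}$$
and so $u(\alpha)$ is a nonnegative solution of (4).

The inner procedure has a tolerance $\delta>0$. Tsai starts it at $\alpha_i=(m\max_{j,k}D_{jk})^{-1/2}$. We allow any positive start.

**Step (a).** *Evaluate the $E_i$ and the total error $E=\sum_i|E_i|$.*

**Step (b).** *If $E\le\delta$, return $u(\alpha)$.*

**Step (c).** *Otherwise choose $k$ with $|E_k|$ largest. Replace $\alpha_k$ by the unique positive root $\alpha'_k$ of*
$$D_{kk}x^2+\Big(\sum_{i\ne k}D_{ki}\alpha_i\Big)x=1,$$
*so that $E_k$ becomes zero. Return to Step (a).*

Statements about limits refer to the procedures run without their stopping tests. As in [1], Step (ii) is taken to be exact in the analysis of the outer procedure. Remark 3 treats the inexact case.

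**Main Theorem.**

**(A)** In the inner procedure, $E$ decreases strictly while it is nonzero, and $\alpha$ converges to a positive solution $\alpha^*$ of (5). Hence $E\to0$, and the procedure stops for every $\delta>0$.

**(B)** The vector $\alpha^*$ is the only positive solution of (5), and $u(\alpha^*)$ is the only nonnegative solution of (4). The latter is a global maximizer of $\hat l$ on $S$, and the only one in $S_+$.

**(C)** The outer procedure is well defined, and $l(v^t)\le\bar l(u^t,v^t)\le l(v^{t+1})$. Moreover $\theta_t\to1$, $P_t\to r$ and $u^t-v^t\to0$. Hence the procedure stops for every $\varepsilon>0$.

**Remark 1.** *Part (A) covers Lemmas 2–5 of [1], since a positive sequence with a positive limit is bounded above and away from zero. With (B) it gives Lemma 1 and Theorems 2 and 3 of [1]. Part (C) covers Lemmas 6–8. The restriction to nonnegative solutions is the convention of [1, Remarks 2 and 3], and Example 2 shows that it is necessary.*

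## The constructive proof

**Lemma 1.** Part (A) holds.

**Proof.** Let $M_{ij}=D_{ij}\alpha_i\alpha_j$, so that $E_i+1$ is the $i$th row sum of $M$. Step (c) alters only row $k$ and column $k$. Let $d_i$ be the change in $M_{ki}=M_{ik}$.

The $d_i$ are all nonnegative or all nonpositive, and their sum is $-E_k$. Thus $\sum_i|d_i|=|E_k|$. For $i\ne k$ the error $E_i$ changes by $d_i$. The new total error is therefore
$$E'=\sum_{i\ne k}|E_i+d_i|\le\big(E-|E_k|\big)+\big(|E_k|-|d_k|\big),$$
that is,
$$E-E'\ \ge\ D_{kk}\,\big|\alpha_k'^{\,2}-\alpha_k^2\big|.\tag{7}$$
If $E>0$, then $E_k\neq0$, so $\alpha_k'\ne\alpha_k$ and the decrease is strict.

Summed over all steps, the left side of (7) is at most the initial error. Hence the increments of each $\alpha_i^2$ are absolutely summable, and $\alpha$ converges to some $\alpha^*\ge0$.

Some index $k$ is chosen infinitely often. Just before each of those steps $|E_k|=\max_i|E_i|$, and just after it $E_k=0$. Passing to the limit in both statements gives
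$$\max_i|E_i(\alpha^*)|=|E_k(\alpha^*)|=0.$$
Finally $\alpha^*$ is positive, because $\alpha_i^*=0$ would give $E_i(\alpha^*)=-1$. ∎

**Remark 2.** *The comparison of row $k$ with column $k$ is Tsai's. His inequality (110) gives the decrease $D_{kk}|\alpha_k'-\alpha_k|\alpha_k$, which he then estimates using upper and lower bounds on all the iterates. In (7) the last factor is $\alpha_k+\alpha_k'$, so the decrease controls an exact increment and those estimates are not needed. Bounding a path length by the decrease of a nonnegative function is a device familiar from Caristi's theorem [9]. The $L^1$ error has also been used for alternating row and column scaling by Pukelsheim and Simeone; see [4, §3.7.2].*

**Lemma 2.** Let $u$ be a nonnegative solution of (4). Then $u\in S_+$, and
$$\hat l(w)\le\Big(\frac{u\cdot w}{r}\Big)^m\,\hat l(u)\qquad\text{for all }w\in S_+.\tag{8}$$
Consequently $u$ maximizes $\hat l$ on $S$, and no other point of $S_+$ does.

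**Proof.** The scalar product of (4) with any vector $w$ gives
$$\frac{u\cdot w}{r}=\frac1m\sum_{j=1}^m\frac{w\cdot b_j}{u\cdot b_j}.$$
Taking $w=u$ shows that $u\cdot u=r$. For $w\in S_+$, the ratios on the right are nonnegative and have product $\hat l(w)/\hat l(u)$. So (8) is the inequality of arithmetic and geometric means.

If $w\in S_+$ and $w\ne u$, then $0\le u\cdot w<r$, and hence $\hat l(w)<\hat l(u)$. For general $w\in S$, taking absolute values of the coordinates cannot lower $\hat l(w)$. ∎

This is the usual optimality argument for log-optimal portfolios [10, Ch. 16], applied on a sphere.

**Lemma 3.** Part (C) holds. The test in Step (iii) fails at most $r\log n/(2\varepsilon)$ times.

**Proof.** Let $v\in S_+$ with $l(v)>0$, as is true of $v^1$. The vectors $b_j=(v_ia_{ij})_i$ are then nonzero. By Lemmas 1 and 2, Step (ii) has a unique answer $u$, and it solves (4). Since $\bar l(u,v)\ge l(v)>0$, we have $P>0$. Now (3), and (8) with $w=v$, give
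$$l(v')=\theta^{2m}\,\bar l(u,v)\ge\theta^{4m}\,l(v).\tag{9}$$
By induction, all steps are defined and the likelihoods are ordered as claimed.

Every $v\in S$ has $v_i^2\le r=n(v_i^1)^2$, so $l(v)\le n^ml(v^1)$. Therefore (9) yields
$$\prod_t\theta_t^4\le n.$$
Since $\theta_t\ge1$, it follows that $\theta_t\to1$. By (2) and (3), $P_t\to r$ and $u^t-v^t\to0$. A failed test means $P_t/r<1-\varepsilon/r\le e^{-\varepsilon/r}$, so it contributes a factor $\theta_t^4>e^{2\varepsilon/r}$ to the product. This gives the stated count. ∎

**Remark 3.** *Termination persists when Step (ii) returns the approximate vector $u=u(\alpha)$ of Step (b), provided $\delta\le\varepsilon/r<1$. Indeed, $\prod_j\alpha_j(u\cdot b_j)=\prod_j(1+E_j)\ge1-\delta$, while $0<\prod_j\alpha_j(v\cdot b_j)\le(P/r)^m$ by the inequality of the means. Neither $v'\in S_+$ nor the first identity in (3) requires $u\in S$. Hence $l(v')\ge(1-\delta)(r/P)^{2m}l(v)$. Each failed test thus multiplies $l$ by at least $(1-\varepsilon/r)^{-1}$, which can happen only finitely often.*

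## The uniqueness theorem

**Theorem 2.** Part (B) holds.

**Proof.** By Lemma 1, $u(\alpha^*)$ is a nonnegative solution of (4). By Lemma 2, every such solution is the unique point of $S_+$ that maximizes $\hat l$ on $S$, so there is only one. If $\alpha$ is any positive solution of (5), it follows that $u(\alpha)=u(\alpha^*)$. Then (6) gives $\alpha=\alpha^*$. ∎

The proof of the Main Theorem is complete.

## The global maximum

The discussion in [1] leaves two questions open: whether the outer iterates converge, and whether they reach the global maximum. Both have positive answers. The new observation is identity (10), which shows that the outer procedure is an implicit form of the EM iteration. From there we follow R. Zhao's analysis of the ordinary EM iteration [11], whose relative entropy method goes back to Csiszár and Tusnády [12].

**Theorem 3.** The sequences $u^t$ and $v^t$ converge to a common global maximizer of $l$, and
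$$\frac1m\log\frac{l^*}{l(v^{t+1})}\le\frac{\log n}{t}\qquad(t\ge1).$$

**Proof.** Associate with $v\in S_+$ the probability vector $p_i=v_i^2/r$. Let
$$f_j(p)=\sum_ip_ia_{ij},\qquad g_i(p)=\frac1m\sum_j\frac{a_{ij}}{f_j(p)}.$$
In one outer step from a point with $l(v)>0$, we have $p_i'=u_iv_i/P$ and $u\cdot b_j=Pf_j(p')$. Thus (4) reads $u_i=\theta^2v_ig_i(p')$, and
$$p_i'=\theta^4\,p_i\,g_i(p').\tag{10}$$

Let $z\in S_+$ be any maximizer of $l$. Let $c_i=z_i^2/r$ and $I=\{i:c_i>0\}$. By (9), a step from $z$ has $\theta=1$ and so leaves $z$ fixed. Hence (10) gives $g_i(c)=1$ for $i\in I$. For such $i$ some $a_{ij}$ is positive, so (10) also gives $p_i^t>0$ for all $t$. Let
$$H_t=\sum_{i\in I}c_i\log\frac{c_i}{p_i^t}.$$
Then $H_1\le\log n$. The inequality $\log x\ge2(1-x^{-1/2})$ gives
$$H_t\ge2-2\sum_i\sqrt{c_ip_i^t}=\|z-v^t\|^2/r.\tag{11}$$
For $i\in I$, the weights $a_{ij}/(mf_j(c))$ sum to one over $j$. By (10) and the concavity of the logarithm,
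$$
\begin{aligned}
H_t-H_{t+1}&\ge\sum_{i\in I}c_i\log g_i(p^{t+1})\\
&\ge\sum_{i\in I}c_i\sum_j\frac{a_{ij}}{mf_j(c)}\log\frac{f_j(c)}{f_j(p^{t+1})}
=\frac1m\log\frac{l^*}{l(v^{t+1})}.
\end{aligned}
$$
The last expression is nonnegative and nonincreasing in $t$. Summing over the first $t$ steps proves the stated bound.

Every limit point of $v^t$ in the compact set $S_+$ is therefore a maximizer. Take $z$ to be one of them. Then $H_t$ is nonincreasing and tends to zero along a subsequence, so $H_t\to0$. By (11), $v^t\to z$, and by part (C), $u^t\to z$. ∎

**Remark 4.** *Lemma 3 and Theorem 3 hold for every strictly positive start $v^1\in S$. The proofs are the same, with $r/\min_i(v_i^1)^2$ in place of $n$ in the bounds.*

## Numerical examples

Example 1. Inequality (7) can be an equality. Let $m=r=2$, $n=1$ and $b_1=b_2=1$, so that every $D_{ij}$ is $1$. At $\alpha=(1,7/12)$ the errors are $84/144$ and $-11/144$. Step (c) gives $\alpha_1'=3/4$, and the errors become $0$ and $-32/144$. The total error falls by $63/144=1-(3/4)^2$.

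Example 2. The sign conventions cannot be dropped. Let $m=2$, $n=r=1$ and $a_{11}=a_{12}=1$. Then $\bar l=(uv)^2$ is maximal at $(1,-1)$ as well as at $(1,1)$. For $v=1$, equation (4) is $u=1/u$, which has the two solutions $\pm1$.

## Discussion and conclusion

The Main Theorem rests on inequalities (7) and (8). The first makes the inner iterates converge before anything is known about a solution, and the greedy rule then identifies their limit. This replaces the four lemmas in formulas (84)–(123) of [1]. It uses only that $D$ is symmetric and nonnegative with positive diagonal.

The second inequality replaces the multiplier computation and both uniqueness proofs of [1], and it also bounds the number of outer steps independently of the data. Relative entropy enters only in Theorem 3, which goes beyond what is proved in [1].
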